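# Generalized Qualitative Probability: Beyond Two Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann showed that every generalized qualitative probability is defined by preferences over acts with two consequences. We show that the preordered set of consequences may be prescribed arbitrarily, that further postulates may be imposed, and that preferences may be taken total when beliefs and consequences are. The postulates force exactly a qualitative form of stochastic dominance between finite-valued acts in two cases: for all total beliefs iff the consequences are connected, and for all beliefs iff they are tree-like. We also prove Lehmann's conjecture that his basic postulates do not make equally distributed acts indifferent.

## 1 INTRODUCTION

In [Lehmann, 1996], Lehmann weakened the postulates of [Savage, 1954] to allow for indecision and for events that are negligible relative to others. His postulates (Q1)–(Q6) led him to a class of relations on events, the *generalized qualitative probabilities* (g.q.p.). His main result, Theorem 1 there, says that every g.q.p. comes from preferences satisfying these postulates. The construction has only two consequences, so its acts are just events. Three questions remain.

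- Can the decider have more consequences and still hold any g.q.p.? Our Theorem 1 realizes every g.q.p. together with *every* non-trivial preordered set of consequences, on all acts. The preferences also satisfy Lehmann's additional postulates (Q7) and (R), and Savage's P7. They may be taken total if the two given relations are. In particular, Savage's postulates other than P6 say nothing about events beyond the axioms of qualitative probability, however rich the consequences.

- Given the relations on events and on consequences, which comparisons of acts follow from the postulates? Our Theorem 2 shows that, for finite-valued acts, the answer under (Q1)–(Q7) is stochastic dominance, provided that beliefs are total and the consequences are connected. For arbitrary beliefs the answer is the same if the consequences are tree-like. Both conditions on the consequences are necessary.

- Is (Q7) needed? Lehmann used it to show that equally distributed acts are indifferent, and conjectured that (Q1)–(Q6) do not suffice. Our Theorem 3 proves this. With totally ordered consequences, the smallest example has six states.

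The closest later characterization is that of [Neth, 2023], which concerns total qualitative probabilities and postulates on two-valued acts. Dominance with respect to a relation on events appears as an *axiom* for total preferences in [Sarin and Wakker, 2000]. It is used in [Egozcue, 2026] to rationalize incomplete observations, with additive beliefs and totally ordered consequences. Here dominance is derived, both relations may be partial, and beliefs need not agree with any measure. Even finite total qualitative probabilities may fail to agree with one [Kraft *et al.*, 1959].

For this reason the numerical theory of dominance on ordered sets [Strassen, 1965] is not available. We replace it by a version without numbers of the flow theorem of [Gale, 1957]. Its proof borrows deletion and contraction from the theory of oriented matroids [Bland and Las Vergnas, 1978]. Acyclic Hasse diagrams also play a decisive role in a different, numerical, problem about stochastic orders [Fill and Machida, 2001].

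## 2 POSTULATES AND MODELS

Events are the subsets of a set $S$ of states. Acts are the functions from $S$ to a set $F$ of consequences, and consequences are identified with constant acts. An act is *simple* if it has finitely many values. We write $f=_A g$ if $f$ and $g$ agree on $A$. The act $w_A^{c,d}$ equals $c$ on $A$ and $d$ elsewhere.

A *preference structure* assigns to each event $A$ a relation $\preceq_A$ on acts, with symmetric part $\approx_A$ and strict part $\prec_A$. It is *total* if every $\preceq_A$ is. An event $A$ is *null* if $\preceq_A$ relates all pairs of acts. Lehmann's postulates are the following.

**(Q1)** Each $\preceq_A$ is transitive.

**(Q2)** If $f=_A g$, then $f\approx_A g$.

**(Q3)** If $A\cap B=\emptyset$, $f\preceq_A g$ and $f\approx_B g$, then $f\preceq_{A\cup B}g$.

**(Q4)** If $A\cap B=\emptyset$, $f\preceq_{A\cup B}g$ and $f\approx_B g$, then either $f\preceq_A g$, or $\preceq_{A\cup B}$ coincides with $\preceq_B$.

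**(Q5)** If $c,d$ are constants, $A$ is not null and $c\preceq_A d$, then $c\preceq_B d$ for all $B$.

All non-null events therefore induce the same preorder $\le$ on $F$.

**(Q6)** There are consequences $d<c$.

**(Q7)** Let $A,B$ be disjoint subsets of $D$, with $w_A^{c,d}\preceq_{A\cup B}w_B^{c,d}$. Let $f=_A d$, $g=_B d$, $f'=_A c$, $g'=_B c$, $f'=_{D-A}f$ and $g'=_{D-B}g$. Then $f\preceq_D g$ implies $f'\preceq_D g'$.

In (Q7), $c$ and $d$ are arbitrary. We say that (Q4) holds *strongly* if its first alternative always holds. Two optional postulates will be considered: Lehmann's form of Savage's P4, and Savage's P7.

**(R)** If $d<c$, $d'<c'$ and $w_A^{c,d}\preceq_{A\cup B}w_B^{c,d}$, then $w_A^{c',d'}\preceq_{A\cup B}w_B^{c',d'}$.

**(P7)** If $f\preceq_D g(s)$ for all $s\in D$, then $f\preceq_D g$. If $g(s)\preceq_D f$ for all $s\in D$, then $g\preceq_D f$.

The only result we take from [Lehmann, 1996] is Lemma 5 there, the *Sure Thing Principle*. Under (Q1)–(Q4), let $A\cap B=\emptyset$, $f=_A f'$, $g=_A g'$, $f=_B g$ and $f'=_B g'$. Then $f\preceq_{A\cup B}g$ implies $f'\preceq_{A\cup B}g'$.

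**Definition 1** *A g.q.p. is a preorder $\le$ on events such that $S\not\le\emptyset$ and the following hold.*

- (G1) *If $D\cap(A\cup B)=\emptyset$ and $A\le B$, then $A\cup D\le B\cup D$.*
- (G2) *If $D\cap(A\cup B)=\emptyset$ and $A\cup D\le B\cup D$, then $A\le B$ or $B\cup D\le D$.*
- (G3) *If $A\cap B=\emptyset$, $A\le B$ and $A\cup B\le A$, then $B\le\emptyset$.*
- (G4) *$\emptyset\le A$ for all $A$.*

This is Lehmann's definition, with the condition $S\not\le\emptyset$, which (Q6) requires, made explicit. We write $\sim$ for the symmetric part of $\le$. From now on $S$ carries a g.q.p., and $F$ carries a preorder with at least one strict pair.

**Definition 2** *A realization is a preference structure that satisfies (Q1)–(Q6), induces the given preorder on $F$, and defines the given g.q.p. in the sense that*
$$A\le B\iff w_A^{c,d}\preceq_{A\cup B}w_B^{c,d}\ \text{ for all } d<c .$$
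*A model is a realization that satisfies (Q7).*

In these terms, Lehmann constructs a realization when $F$ is a two-element chain.

## 3 CONDITIONING A GENERALIZED QUALITATIVE PROBABILITY

By (G1) and (G4), $A\subseteq B$ implies $A\le B$. Our first lemma is close to properties listed without proof in [Lehmann, 1996, Section 4].

**Definition 3** *A subset $X$ of $D$ is small in $D$ if $D\le D-X$.*

**Lemma 1** *Let $X,Y\subseteq D\subseteq E$.*

1. *If $X$ is small in $D$, so are its subsets, and $X$ is small in $E$.*
2. *If $X$ and $Y$ are small in $D$, so is $X\cup Y$.*
3. *If $X\le Y$ and $Y$ is small in $D$, so is $X$.*
4. *If $X$ is small in $E$, then $X$ is small in $D$ or $D$ is small in $E$.*

**Proof:** Part 1 follows from monotonicity and (G1). Put $K=D-(X\cup Y)$.

For part 2 we may assume $X\cap Y=\emptyset$. Apply (G2) to $K\cup X\cup Y\le K\cup Y$. If $K\cup X\le K$, then $D\le D-Y=K\cup X\le K$. Otherwise $D\le K\cup Y\le Y$. As $Y\le D\le D-Y$, (G3) gives $D-Y\le\emptyset$, and so $D\le\emptyset\le K$.

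For part 3, $X-Y\le Y$ gives $D\le K\cup(X-Y)\le K\cup Y$. Thus $X-Y$ is small in $D$, and parts 1 and 2 apply.

For part 4, put $C=E-D$ and apply (G2) to $D\cup C\le(D-X)\cup C$. Either $D\le D-X$, or $E\le E-X\le C$. ∎

The next definition is essentially Lehmann's two-consequence construction.

**Definition 4** *$X\le_D Y$ iff $X\cap D$ is small in $D$ or $X\cap D\le Y\cap D$.*

Its symmetric and strict parts are written $\sim_D$ and $<_D$.

**Lemma 2**

1. *The relation $\le_D$ is a preorder extending inclusion, and is total if $\le$ is. If $Z\cap(X\cup Y)=\emptyset$, then $X\le_D Y$ iff $X\cup Z\le_D Y\cup Z$.*
2. *If $D\le\emptyset$, all events are $\sim_D$-equivalent. Otherwise $\emptyset<_D S$.*
3. *If $A\subseteq D$ is not small in $D$, then $\le_A$ and $\le_D$ agree on subsets of $A$.*
4. *If $A$ is small in $D$, then $\le_D$ coincides with $\le_{D-A}$.*
5. *$A\le_{A\cup B}B$ iff $A\le B$.*

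**Proof:** In part 1 we may take all events inside $D$. Transitivity follows from Lemma 1(3), and the other assertions of the first sentence are immediate.

Suppose $X\le_D Y$. If $X\le Y$, use (G1). If $X$ is small in $D$, Lemma 1(4) shows that $X\cup Z$ is small in $D$ or $X\cup Z\le Z\le Y\cup Z$. Conversely, suppose $X\cup Z\le_D Y\cup Z$. If $X\cup Z$ is small in $D$, so is $X$. Otherwise (G2) gives $X\le Y$ or $X\cup Z\le Y\cup Z\le Z$. In the last case $X$ is small in $X\cup Z$, hence in $D$.

Part 2 holds because $S\le_D\emptyset$ means $D\le\emptyset$. Part 3 follows from Lemma 1(1) and (4).

For part 4, put $B=D-A$. If $D\le\emptyset$, both relations are trivial. Otherwise $B$ is not small in $D$, by Lemma 1(2). Every $X$ satisfies $X-B\sim_D\emptyset$, so $X\sim_D X\cap B$ by part 1. Now apply part 3 to $B$.

For part 5, if $A$ is small in $A\cup B$, then $A\le A\cup B\le B-A\le B$. ∎

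For $v:S\to\{-1,0,1\}$, write $v\ge_D0$ if $v^{-1}(-1)\le_D v^{-1}(1)$. Define $v\sim_D0$ and $v>_D0$ in the same way. Only the values on $D$ matter. By Lemma 2(1),
$$X\le_D Y\iff 1_Y-1_X\ge_D0 .$$
The following property is familiar for classical qualitative probabilities [Fishburn, 1996].

**Lemma 3** *Let $v,v',v''$ have values in $\{-1,0,1\}$, with $v''=v+v'$ on $D$. If $v\ge_D0$ and $v'\ge_D0$, then $v''\ge_D0$. In that case $v''\sim_D0$ iff $v\sim_D0$ and $v'\sim_D0$.*

**Proof:** At each $s\in D$ the integers $0,v(s),v''(s)$ differ pairwise by at most $1$. Subtracting their minimum gives the indicators of events $X,Y,Z\subseteq D$ with $v=1_Y-1_X$, $v'=1_Z-1_Y$ and $v''=1_Z-1_X$ on $D$. Both claims follow from $X\le_D Y\le_D Z$. ∎

## 4 MODELS OVER ARBITRARY CONSEQUENCES

For acts $f,g$ and $U\subseteq F$, put
$$\delta_{f,g}(U)=1_{g^{-1}(U)}-1_{f^{-1}(U)} .$$
The set $U$ is *upper* if $d\in U$ and $d\le c$ imply $c\in U$.

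**Definition 5** *The act $g$ dominates $f$ given $D$, written $f\sqsubseteq_D g$, if $\delta_{f,g}(U)\ge_D0$ for every upper set $U$.*

When the g.q.p. and $F$ are both total, we also use the classical device of lexicographic comparison. Let $W$ be a well-ordering of the upper sets. Put $f\preceq^W_D g$ if either $\delta_{f,g}(U)\sim_D0$ for all upper $U$, or $\delta_{f,g}(U)>_D0$ at the first $U$ for which this equivalence fails. The structure $\preceq^W$ is total.

**Lemma 4** *Dominance and each $\preceq^W$ are models and satisfy (R).*

**Proof:** Let $\preceq$ be one of these structures. Postulate (Q2) is clear. We use three properties.

- (a) If $f\preceq_D g$, $f'\preceq_D g'$, and $\delta_{f'',g''}(U)=\delta_{f,g}(U)+\delta_{f',g'}(U)$ on $D$ for all $U$, then $f''\preceq_D g''$.
- (b) If $A$ is small in $D$, then $\preceq_D$ coincides with $\preceq_{D-A}$.
- (c) If $A\subseteq D$ is not small in $D$ and $f=_{D-A}g$, then $f\preceq_A g$ iff $f\preceq_D g$.

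Property (a) follows from Lemma 3. For $\preceq^W$, apply it up to and including the first $U$, if any, at which a summand is not equivalent to $0$. Properties (b) and (c) follow from Lemma 2(4) and (3). With (Q2) they give a fourth.

- (d) If $A\subseteq D$, $f=_{D-A}g$ and $f\preceq_A g$, then $f\preceq_D g$.

Postulate (Q1) is a case of (a). For (Q3) and (Q4), let $D=A\cup B$ be a disjoint union and let $f\approx_B g$. Let $h$ equal $g$ on $A$ and $f$ elsewhere. By (d), $h\approx_D g$. If $f\preceq_A g$, then $f\preceq_D h$ by (d), which proves (Q3). If $f\preceq_D g$, then $f\preceq_D h$. Either (b) applies, or (c) gives $f\preceq_A h\approx_A g$. This proves (Q4), and proves it strongly if only $\emptyset$ is ever small.

Under the hypotheses of (Q7), (d) gives $w_A^{c,d}\preceq_D w_B^{c,d}$. On $D$ we have $\delta_{f',g'}=\delta_{f,g}+\delta_{w_A^{c,d},w_B^{c,d}}$, so (a) gives (Q7).

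If $D\le\emptyset$, then $D$ is null. Otherwise $\emptyset<_D S$, and $\preceq_D$ orders the constants as $F$ does. Indeed, $d\le c$ iff every upper set containing $d$ contains $c$; for $\preceq^W$ we also use that $F$ is total. This gives (Q5) and (Q6).

Finally, let $d<c$. For upper $U$, the function $\delta_{w_A^{c,d},w_B^{c,d}}(U)$ is $0$ or $1_B-1_A$, and it is the latter for $U=\{x: c\le x\}$. Hence
$$w_A^{c,d}\preceq_D w_B^{c,d}\iff A\le_D B. \tag{1}$$
By Lemma 2(5), the structure defines the given g.q.p. and satisfies (R). ∎

**Lemma 5** *Dominance and each $\preceq^W$ satisfy (P7).*

**Proof:** Reversing the order of $F$ and complementing the upper sets reverses these structures. It is therefore enough to prove one half of (P7) for each.

Suppose $f\sqsubseteq_D g(s)$ for all $s\in D$, and let $U$ be upper. If $g(D)\subseteq U$, then $g^{-1}(U)\sim_D S$. Otherwise some $g(s)$ with $s\in D$ lies outside $U$, so $f^{-1}(U)\le_D\emptyset$. In both cases $\delta_{f,g}(U)\ge_D0$.

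For the total structure $\preceq^W$, we assume $f\prec^W_D g$ and find $s\in D$ with $f\prec^W_D g(s)$. Call an upper set *full* if its inverse images under $f$ and $g$ are both $\sim_D S$, and *void* if both are $\sim_D\emptyset$. The set that decides between $f$ and $g$ is neither. Let $V$ be the first upper set that is neither.

Either $V$ is the deciding set, or its two inverse images are equivalent. In both cases
$$f^{-1}(V)<_D S\quad\text{and}\quad\emptyset<_D g^{-1}(V).$$
Choose $s\in D$ with $c=g(s)\in V$. Then $\delta_{f,c}(V)>_D0$.

Let $U$ precede $V$. If $U$ is void, then $\delta_{f,c}(U)\ge_D0$. If $U$ is full, then $U\not\subseteq V$. Upper sets of a total preorder are nested, so $c\in V\subseteq U$, and again $\delta_{f,c}(U)\ge_D0$. Hence $f\prec^W_D c$. ∎

**Theorem 1** *Let $\le$ be any g.q.p. and let $F$ be any preordered set with a strict pair.*

1. *Dominance is a model, and it satisfies (R) and (P7).*
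2. *If the g.q.p. and $F$ are total, there is a total model satisfying (R) and (P7). Moreover, dominance is an intersection of such models.*

**Proof:** After Lemmas 4 and 5, only the last assertion remains. Each $\preceq^W$ contains dominance. If $\delta_{f,g}(U)\not\ge_D0$ for an upper set $U$, then $f\not\preceq^W_D g$ for any $W$ that begins with $U$. ∎

**Corollary 1** *Every qualitative probability in Savage's sense, together with every total preorder on $F$ having a strict pair, is induced by a relation on all acts that satisfies Savage's P1–P5 and P7.*

**Proof:** Such a qualitative probability is a total g.q.p. in which (G1) is an equivalence. So a subset $X$ of $D$ is small in $D$ iff $X\le\emptyset$, and $\le_S$ is $\le$. Take the relation $\preceq^W_S$. By (b) and (c), Savage's preference given $D$, obtained by making two acts agree off $D$, is well defined and equals $\preceq^W_D$. This gives P2. Totality with (Q1) gives P1. Postulates P3, P4, P5 and P7 follow from (Q5), (1), (Q6) and Lemma 5 respectively. ∎

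## 5 THE PREFERENCES COMMON TO ALL MODELS

An *arc* of a partially ordered set is a pair $(d,c)$ with $d<c$, directed from $d$ to $c$. The Hasse diagram of a finite subset consists of its arcs with no element of that subset strictly between the ends. Connectedness, cycles and trees disregard directions.

**Definition 6** *Identify equivalent consequences. Then $F$ is connected if the graph of all its arcs is connected. It is tree-like if every finite subset lies in a finite subset whose Hasse diagram is a tree.*

Total preorders are tree-like, and tree-like sets are connected. The product of two two-element chains is connected but not tree-like.

**Definition 7** *Dominance is forced, for a given g.q.p. and a given $F$, if $f\sqsubseteq_D g$ implies $f\preceq_D g$ in every model, for all $D$ and all simple $f,g$.*

By Theorem 1, this means that the comparisons of simple acts common to all models are *exactly* those of dominance.

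Fix one representative of each equivalence class of consequences. Replacing the values of a simple act by their representatives does not change inverse images of upper sets. By (Q2), (Q3) and (Q5), it gives an indifferent act in every realization. We therefore work with representatives throughout this section.

The first lemma is half of Lemma 11 of [Lehmann, 1996].

**Lemma 6** *In any realization, if $A$ is small in $D$, then $\preceq_D$ coincides with $\preceq_{D-A}$.*

**Proof:** Put $B=D-A$ and take $d<c$. Apply (Q4) to $w_D^{c,d}\preceq_D w_B^{c,d}$. Either the conclusion holds, or $c\preceq_A d$ and so $A$ is null.

If $A$ is null, (Q3) shows that $\preceq_D$ contains $\preceq_B$. Postulate (Q4) gives the reverse inclusion unless $\preceq_D$ coincides with $\preceq_A$. In that case $D$ is null, so $B\le D\le\emptyset$ and $c\preceq_B d$. Then $B$ is null too. ∎

**Lemma 7** *Let $X,Y\subseteq D$, $f=_X x$ and $g=_Y x$. Obtain $f'$ and $g'$ by changing $x$ to $y$ on $X$ and on $Y$ respectively. Assume that $x<y$ and $X\le_D Y$, or that $y<x$ and $Y\le_D X$. In any model, $f\preceq_D g$ implies $f'\preceq_D g'$.*

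**Proof:** The Sure Thing Principle handles the change on $X\cap Y$. By Lemma 2(1), we may thus assume that $X$ and $Y$ are disjoint.

Let $x<y$. If $X$ is small in $D$, the change on $X$ is immaterial by Lemma 6, and we replace $X$ by $\emptyset$. So we may assume $X\le Y$. Then
$$w_X^{y,x}\preceq_{X\cup Y}w_Y^{y,x},$$
and (Q7) applies.

If $y<x$, we may similarly assume $Y\le X$, so that $w_Y^{x,y}\preceq_{X\cup Y}w_X^{x,y}$. On $X\cup Y$ these are the two acts of the display, and (Q7) applies again. ∎

In the next three lemmas $D$ is fixed, $f$ and $g$ have values in a finite set $Z$, and $\delta=\delta_{f,g}$. Note that $\delta$ is additive on disjoint sets and that $\delta(Z)=0$.

A set of vertices of a directed graph is *closed* if no edge leaves it. For an edge $e$ of a directed tree $T$ on $Z$, let $Z_e$ be the component of $T-e$ containing the head of $e$. Call $T$ *good* for $(f,g)$ if $\delta(Z_e)\ge_D0$ for all $e$. The edges need not be arcs of $F$.

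To *prune* a leaf $z$ with neighbor $z'$, delete $z$ from the tree and replace the value $z$ by $z'$ in both acts. This leaves $\delta(Z_e)$ unchanged for the remaining edges, so it preserves goodness.

**Lemma 8** *If $T$ is good, then $\delta(U)\ge_D0$ for every set $U$ closed in $T$.*

**Proof:** We use induction on $|Z|$, the case $|Z|=1$ being trivial. Let $z$ be a leaf, joined to $z'$ by $e$. Let $U'$ agree with $U$ off $z$, and contain $z$ iff $z'\in U$. The induction hypothesis for the pruned tree gives $\delta(U')\ge_D0$.

Suppose $U\ne U'$, so that $e$ enters $U$. If $z\in U$, then $Z_e=\{z\}$ and $U=U'\cup\{z\}$. If $z\notin U$, then $Z_e=Z-\{z\}$ and $U=U'-\{z\}$. In both cases $\delta(U)=\delta(U')+\delta(Z_e)$, and Lemma 3 applies. ∎

We can now prove the flow theorem without numbers.

**Lemma 9** *Let $G$ be a finite connected directed graph on $Z$, possibly with parallel edges. Assume that $\delta(U)\ge_D0$ for each closed $U$, and that every $V\subseteq Z$ satisfies $\delta(V)\ge_D0$ or $-\delta(V)\ge_D0$. Then $G$ has a good spanning tree.*

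**Proof:** We use induction on the number of edges, discarding loops. If $G$ is a tree, each $Z_e$ is closed and $G$ is good.

Otherwise let $e=(a,b)$ lie on a cycle, so that $G-e$ is connected. If $G-e$ satisfies the hypotheses, we are done. If not, some $U$ is closed in $G-e$ and has $\delta(U)\not\ge_D0$. It is not closed in $G$, so $a\in U$ and $b\notin U$.

Contract $e$, identifying $a$ with $b$ in the values of $f$ and $g$ as well. Closed sets of the contracted graph pull back to closed sets of $G$, so the induction hypothesis applies. Adding $e$ to the resulting tree gives a spanning tree $T$ of $G$ with $\delta(Z_{e'})\ge_D0$ for all $e'\neq e$.

If $\delta(Z_e)\not\ge_D0$, then $\delta(Z-Z_e)\ge_D0$, and reversing $e$ makes $T$ good. The set $U$ is closed in this reversed tree, contrary to Lemma 8. So $T$ is good. ∎

**Lemma 10** *Suppose there is a good tree for $(f,g)$ whose edges are arcs of $F$. Then $f\preceq_D g$ in every model. If the model satisfies (R) and $g\preceq_D f$, then $g\sqsubseteq_D f$.*

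**Proof:** If $|Z|=1$, then $f=g$. Otherwise prune a leaf $z$ with neighbor $z'$, obtaining acts $f_0,g_0$. By induction $f_0\preceq_D g_0$. Put $X=D\cap f^{-1}(z)$ and $Y=D\cap g^{-1}(z)$. Goodness at the pruned edge says that $z'<z$ and $X\le_D Y$, or that $z<z'$ and $Y\le_D X$. Lemma 7 gives $f\preceq_D g$.

Now assume (R) and $g\preceq_D f$. Lemma 7, applied to $(g,f)$ and the change from $z$ to $z'$, gives $g_0\preceq_D f_0$. Fix an edge $e=(d,c)$ and prune until only $e$ remains. We obtain $w_Y^{c,d}\preceq_D w_X^{c,d}$, where now $X=D\cap f^{-1}(Z_e)$ and $Y=D\cap g^{-1}(Z_e)$.

Put $A=X-Y$, $B=Y-X$ and $C=D-(A\cup B)$. The two bets agree on $C$, so (Q4) applies. Its first alternative is $w_B^{c,d}\preceq_{A\cup B}w_A^{c,d}$, and then $B\le A$ by (R). Its second is that $\preceq_D$ coincides with $\preceq_C$. Then $D\le C$ by Definition 2, and $B$ is small in $D$.

In both cases $Y\le_D X$. Thus the tree is good for $(g,f)$. Upper sets meet $Z$ in closed sets, so Lemma 8 gives $g\sqsubseteq_D f$. ∎

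The next two lemmas serve to build models in which dominance fails.

**Lemma 11** *Let $S$ be finite, and assume that only $\emptyset$ is ever small. Let $\Gamma$ be a totally ordered abelian group, and let $v_s:F\to\Gamma$, for $s\in S$, be constant on equivalence classes. For $x<y$ put*
$$p_{x,y}(A)=\sum_{s\in A}\bigl(v_s(y)-v_s(x)\bigr),$$
*and assume that $A\le B$ implies $p_{x,y}(A)\le p_{x,y}(B)$. Put $V_D(h)=\sum_{s\in D}v_s(h(s))$. Then*
$$h\preceq_D h'\iff h\sqsubseteq_D h'\ \text{ and }\ V_D(h)\le V_D(h')$$
*defines a model satisfying (R) and (P7).*

**Proof:** Each of the two conjuncts satisfies (Q1)–(Q3), (Q7) and, strongly, (Q4). For dominance this was shown in Lemma 4, and for $V$ it follows from additivity. These properties pass to the conjunction.

By (G4), each $v_s$ is monotone. For constants, and for the comparisons of bets in Definition 2, the first conjunct therefore implies the second. So the structure is a model and satisfies (R).

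If $h\sqsubseteq_D c$, the upper set $\{x:x\not\le c\}$ shows that $h(s)\le c$ for all $s\in D$. The dual statement also holds. Each hypothesis of (P7) thus gives a state-by-state inequality on $D$, which implies both conjuncts. ∎

For an arc $e=(d_e,c_e)$, let $I_e=\{x:d_e\le x\le c_e\}$ be its *interval*.

**Lemma 12** *If a partially ordered set is connected and not tree-like, there are a cycle $C$ of arcs, an arc $e_0\in C$, and an upper set $U_0$ entered by $e_0$, such that:*

$(*)$ *if $x<y$ lie in $I_{e_0}$, $x\notin U_0$ and $y\in U_0$, then no other arc $e\in C$ has both $x$ and $y$ in $I_e$.*

**Proof:** Suppose first that some interval is not a chain. There are then incomparable $a,b$, and elements $l,r$ with $l<a<r$ and $l<b<r$. Take the cycle formed by these four arcs, $e_0=(l,a)$ and $U_0=\{x:a\le x\}$. In $(*)$ we must have $y=a$. This element is outside the intervals of $(l,b)$ and $(b,r)$, while $x$ is outside that of $(a,r)$.

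Suppose now that all intervals are chains. Take a finite $Z$ that lies in no finite set whose diagram is a tree. Enlarging $Z$, we may assume it is connected. Let $H$ consist of all $x$ with $z\le x\le z'$ for some $z,z'\in Z$. The *type* of $x\in H$ is the pair
$$\bigl(\{z\in Z:z\le x\},\ \{z\in Z:x\le z\}\bigr).$$
There are finitely many types. The set $H$ and each type class are order-convex, and each member of $Z$ is alone in its class.

If $x<y$ in $H$ have different types, the whole class of $x$ lies below the whole class of $y$. Indeed, choose $z,z'\in Z$ with $z\le x$ and $y\le z'$. The two classes are disjoint convex subsets of the chain between $z$ and $z'$.

Choose one element of each type. This gives a finite connected set $Z'\supseteq Z$, so its diagram contains a cycle $C$. For $e\in C$, each element of $I_e$ has the type of $d_e$ or of $c_e$. Otherwise the chosen element of its type would lie strictly between them.

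Take any $e_0\in C$, and let $U_0$ be the upper set generated by the class of $c_{e_0}$. It misses the class of $d_{e_0}$. In $(*)$, the elements $x$ and $y$ therefore have the types of $d_{e_0}$ and $c_{e_0}$. They can both lie in $I_e$ only if $e=e_0$. ∎

**Theorem 2** *Let $F$ be a preordered set with a strict pair.*

1. *Dominance is forced for every total g.q.p., on every state space, iff $F$ is connected.*
2. *Dominance is forced for every g.q.p., on every state space, iff $F$ is tree-like.*

*In both positive cases, strict dominance between simple acts implies strict preference in every model satisfying (R). In both negative cases, dominance fails in a model with finitely many states that satisfies (R) and (P7).*

**Proof:** *Sufficiency.* Let $f\sqsubseteq_D g$, with $f$ and $g$ simple. Every upper set of a subset $Z\subseteq F$ is the trace on $Z$ of an upper set of $F$.

If $F$ is connected and the g.q.p. is total, enlarge the set of values of $f$ and $g$ to a finite connected $Z$. Lemma 9, applied to all arcs within $Z$, gives a good tree. If $F$ is tree-like, choose instead a $Z$ whose diagram is a tree. Each $Z_e$ is then upper in $Z$, so the diagram is good. In both cases Lemma 10 gives the weak and the strict assertions.

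*Necessity when $F$ is not connected.* Let $K$ be a component, and take $a\in K$ and $b\notin K$. Let $S=\{1,2\}$, with events compared by cardinality. Apply Lemma 11 to $v_1=1_K$ and $v_2=0$, for which every $p_{x,y}$ vanishes. The acts $f=(a,b)$ and $g=(b,a)$ dominate each other, but $V_S(f)=1>0=V_S(g)$.

*Necessity when $F$ is connected but not tree-like.* The construction is suggested by a fact about polyhedral cones: unless the cone is simplicial, the identity is not a sum of positive maps of rank one [Barker and Loewy, 1975]. The proof does not use that fact.

Work in the partially ordered quotient of $F$, and take $C,e_0,U_0$ from Lemma 12. We need a totally ordered abelian group $\Gamma\supseteq\mathbb Z$ and maps $u$ and $u_e$, for $e\in C$, from $F$ to $\Gamma$ such that:

- $u(y)-u(x)\ge1$ whenever $x<y$;
- $u_e$ is constant on $I_e$;
- $u_e(y)-u_e(x)\ge1$ whenever $x<y$ are not both in $I_e$.

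On a finite subset of $F$ such maps exist with integer values. Indeed, collapsing the convex set $I_e$ to a point and discarding loops creates no directed cycle, and a finite graph without directed cycles can be numbered increasingly. Take the ultraproduct of these maps over the finite subsets $Z$ of $F$, using an ultrafilter that contains $\{Z:x\in Z\}$ for each $x$. This gives the required maps into an ultrapower $\Gamma$ of $\mathbb Z$.

Put $t_{e_0}=u_{e_0}-1_{U_0}$, and $t_e=u_e$ for $e\ne e_0$. Given $x<y$, write $\Delta_e=t_e(y)-t_e(x)$. Only $\Delta_{e_0}$ can be negative, and only when $x,y$ satisfy the hypothesis of $(*)$. Hence
$$\text{all }\Delta_e\ge0,\qquad\text{or}\qquad\Delta_{e_0}=-1\ \text{ and }\ \Delta_e\ge1\text{ for all }e\ne e_0. \tag{2}$$

Let $S$ have two states $e^+,e^-$ for each $e\in C$. Put $v_{e^+}=2u+t_e$ and $v_{e^-}=2u$. Every $p_{x,y}$ gives each state a weight of at least $1$. Define $A\le B$ iff $p_{x,y}(A)\le p_{x,y}(B)$ for all $x<y$. By additivity and positivity, this is a g.q.p. in which only $\emptyset$ is ever small. So Lemma 11 gives a model.

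Define simple acts by
$$f(e^+)=g(e^-)=d_e,\qquad g(e^+)=f(e^-)=c_e .$$
For every upper $U$ and all $x<y$,
$$p_{x,y}(g^{-1}(U))-p_{x,y}(f^{-1}(U))=\sum_{e\in C\text{ entering }U}\Delta_e .$$
No arc leaves $U$, and a cycle cannot cross a cut exactly once. So if $e_0$ occurs in the sum, another arc does too, and the sum is non-negative by (2). Thus $f\sqsubseteq_S g$. But
$$V_S(g)-V_S(f)=\sum_{e\in C}\bigl(t_e(c_e)-t_e(d_e)\bigr)=-1,$$
so $f\not\preceq_S g$. ∎

We leave open an explicit description of the preferences common to all models when the g.q.p. is partial and $F$ is not tree-like.

## 6 FURTHER RESULTS

### 6.1 EQUALLY DISTRIBUTED ACTS

Simple acts $f,g$ are *equally distributed on $D$* if $D\cap f^{-1}(z)\sim D\cap g^{-1}(z)$ for every $z$. Theorem 2 of [Lehmann, 1996] asserts that (Q1)–(Q7) make such acts indifferent. Its proof compares bets on two arbitrary consequences, although the relation on events speaks only of comparable ones. A hypothesis on $F$ is in fact needed, and we can identify it.

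**Corollary 2** *Equally distributed acts are indifferent in every model, for every g.q.p., iff $F$ is connected.*

**Proof:** Let $f,g$ be equally distributed on $D$. Adding one value at a time, Lemma 3 gives $\delta_{f,g}(V)\sim_D0$ for all $V\subseteq F$. This persists on passing to representatives. If $F$ is connected, Lemmas 9 and 10 apply to $(f,g)$ and to $(g,f)$, whether or not the g.q.p. is total. Otherwise the two-state example in the proof of Theorem 2 refutes the assertion. ∎

### 6.2 THE ROLE OF (Q7)

We now prove Lehmann's conjecture that (Q1)–(Q6) do not yield this indifference. The example owes nothing to incomparability or to negligible events.

**Theorem 3**

1. *There is a total realization satisfying (R) and (P7), with six states, three totally ordered consequences and a g.q.p. given by a probability measure, in which two acts are equally distributed on $S$ but not indifferent.*
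2. *If $F$ is total and $|S|\le5$, equally distributed acts are indifferent in every realization.*

**Proof:** For part 1, let $F=\{1<2<3\}$. The states are the pairs $ij$ with $i\ne j$, and events are compared by their total weight.

| state | 21 | 12 | 32 | 23 | 13 | 31 |
|---|---|---|---|---|---|---|
| weight | 10 | 11 | 100 | 101 | 1000 | 1001 |

Let $f(ij)=i$ and $g(ij)=j$. Both give the consequences $1,2,3$ the weights $1011$, $111$, $1101$. No other act does: the only events of weight $1011$ are $\{12,13\}$ and $\{21,31\}$, and the complement of each contains exactly one event of weight $111$.

Take any $\preceq^W$. It satisfies (Q4) strongly. Two acts are indifferent given $D$ iff they give each consequence the same weight within $D$. So $\{f,g\}$ is an indifference class of $\preceq^W_S$. Delete the single comparison $g\preceq^W_S f$. Each relation is still a total preorder, (Q2) holds, and now $f\prec_S g$.

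Acts with at most two values are unaffected. Hence so are (Q5), (Q6), (R) and the g.q.p. defined. A remaining postulate can fail only in an instance whose conclusion is the deleted comparison.

- In strong (Q4), such an instance has $A=S$, and its conclusion is one of its hypotheses.
- In (Q3), the conclusion follows from a hypothesis if $A$ or $B$ is empty. Otherwise $f\approx_B g$ would make the act equal to $f$ on $A$ and $g$ on $B$ a member of the class $\{f,g\}$. This is impossible, since $f$ and $g$ differ at every state.
- In (P7), the hypothesis would include $g\preceq_S1$ or $3\preceq_S f$. Both are false.

For part 2, we show that $f\approx_D g$ whenever $\delta_{f,g}(\{z\})\sim_D0$ for all $z$. As above, we may pass to representatives. The union of the small subsets of $D$ is small, and by Lemmas 2(4) and 6 we may delete it. Then no non-empty subset of $D$ is small, so $\le_D$ agrees with $\le$ on subsets of $D$.

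We use induction on the size of $E=\{s\in D:f(s)\ne g(s)\}$. If $E$ is empty, (Q2) applies. Otherwise put $X_z=E\cap f^{-1}(z)$ and $Y_z=E\cap g^{-1}(z)$. These sets are disjoint and $X_z\sim Y_z$. By Lemma 1(3), one is empty iff the other is.

Suppose $g$ is non-constant on every non-empty $X_z$. Each such set then has at least two states. On it, $g$ takes two values $y,y'$ different from $z$, so $X_y$ and $X_{y'}$ are non-empty too. This gives $|E|\ge6$, which is impossible.

So $g$ has a constant value $y$ on some non-empty $X_z$. Obtain $g'$ from $g$ by putting $z$ on $X_z$ and $y$ on $Y_z$. Since $y$ and $z$ are comparable and $X_z\sim Y_z$, Definition 2 gives $g\approx_{X_z\cup Y_z}g'$. Hence $g\approx_D g'$ by (Q2) and (Q3).

Each $\delta_{g,g'}(\{x\})$ is $0$ or $\pm(1_{X_z}-1_{Y_z})$, so the pair $(f,g')$ satisfies our hypothesis by Lemma 3. These acts differ at fewer states of $D$. By induction, $f\approx_D g'\approx_D g$. ∎
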